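# DYNAMIC CVaR HEDGING WITH QUASI-POLYNOMIALLY MANY SIMULATIONS IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

We consider the minimization of the conditional value-at-risk (CVaR) at level $\alpha$ of a loss hedged with $d$ assets over $M$ dates, in a frictionless incomplete market known through a conditional simulator. Positions are bounded by $B$, and the loss and the price increments have second moments at most $B^2$. We prove that the minimal CVaR can be estimated within $\varepsilon$, and an $\varepsilon$-optimal strategy executed, with a number of simulator calls that is quasi-polynomial in $MdB/((1-\alpha)\varepsilon)$. The bound does not depend on the dimension of the risk factors and requires no density, smoothness, independence or martingale assumption. It counts simulations, not arithmetic operations. The proof replaces the $M$ nested conditional expectations of dynamic programming by polylogarithmically many.

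KEY WORDS: CVaR, dynamic hedging, incomplete markets, curse of dimensionality, nested simulation.

## 1. INTRODUCTION

When a loss depends on a risk that can be observed but not traded, such as temperature, hedging can only reshape its distribution. Bardou, Frikha, and Pagès (2016) proposed to do this by minimizing the CVaR of the hedged loss. With a position limit $B$, their problem reads

$$
C_\alpha^*:=\inf_{\theta}\ \mathrm{CVaR}_\alpha\Big(L-\sum_{\ell=1}^M\theta_\ell\cdot\Delta X_\ell\Big),\qquad \theta\text{ predictable},\quad \theta_\ell\in[-B,B]^d. \tag{1.1}
$$

They proved that the unconstrained problem has a solution and designed a stochastic gradient algorithm on quantization grids. They report that it breaks down at about ten trading dates, or when the dimension is large. They therefore turned to one-period surrogates, which carry no guarantee for (1.1). This leaves the question whether the original problem can be solved without a cost exponential in the dimension or in the number of dates.

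The available guarantees avoid one exponential at the price of another.

- Dynamic programming with wealth as an additional state variable (Bäuerle and Ott 2011; Chávez and Li 2026) scales with the number of market states.
- Sampled trees and dynamic stochastic approximation (Kearns, Mansour, and Ng 2002; Lan and Zhou 2021) are free of that number, but exponential in the horizon.
- The polynomial bounds of Halman and Nannicini (2018) and Leclère (2026) require independent noise.
- Neural strategies (Buehler et al. 2019) have no comparable guarantee.

The closest works evaluate a globally defined iteration only at the scenarios where it is needed. See Chen and Goldberg (2018) for optimal stopping, Cetin, Chen, and Goldberg (2025) for packing, and Zhang and Jaillet (2025) for convex multistage programs. Their bounds are exponential in a power of the inverse accuracy.

We prove that (1.1) can be solved to accuracy $\varepsilon$ with

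$$
\exp\big(C(\log\Lambda)^C\big),\qquad \Lambda:=\frac{4MdB}{(1-\alpha)\varepsilon}, \tag{1.2}
$$

calls to a conditional simulator, where $C$ is an absolute constant (Theorem 3.2). The only distributional assumption is a bound on second moments. In particular, prices may have any drift and any jumps, so the optimal wealth need not be monotone in the initial capital. We know of no published bound for (1.1) that is free of the dimension and subexponential in both $M$ and $1/\varepsilon$. The constant $C$ is large. The finite-dimensional problems solved between simulations, some of which are not convex, are not charged for.

The main step shows that a good hedge for one initial capital can be turned into an almost equally good hedge for any other capital, with few nested expectations. This determines the value function at the middle date up to an additive constant, with an error much smaller than the current duality gap. The two halves of the horizon can then be treated simultaneously, and their duality gaps add up to almost the original one.

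We borrow sampled trees and evaluation on demand from the works above, the conditional gradient method from Frank and Wolfe (1956), and pathwise optimization from information relaxations (Brown, Smith, and Sun 2010). Pairs of primal and dual processes serve as numéraires, as in Kramkov and Sîrbu (2006). Our continuation argument is in the spirit of Bubeck et al. (2018), and our splitting of time recalls Lions, Maday, and Turinici (2001).

Section 2 solves a convex hedging problem on a tree. Section 3 reduces (1.1) to it. The Appendix proves the central estimate.

Notations: $F^*$ is the convex conjugate of $F$, $x_\pm:=\max(\pm x,0)$, and $\mathbb E_t$ is the conditional expectation at time $t$. Constants in $O(\cdot)$ are absolute. When we work below a given node, we call its time $0$.

## 2. THEORETICAL ASPECTS OF HEDGING ON A SCENARIO TREE

### 2.1. A Short Background on Duality and Supersolutions

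Consider a finite tree of depth $n$ whose transition probabilities are at least $\pi$. Each nonterminal node carries a linear space $\mathcal S$ of centered functions of its children. Let $\mathcal S^*$ be its orthogonal complement among the centered functions.

A *primal* process has its increments in $\mathcal S$, and a *dual* process has its increments in $\mathcal S^*$. Either may start at any node from any value. If $x$ is primal and $u$ is dual, then $x$, $u$ and $xu$ are martingales. Every statement below remains true when primal and dual are exchanged.

Let $\mathcal K_R$ be the set of convex functions $F$ on $\mathbb R$ such that $F(x)-x^2/2$ is $R$-Lipschitz. Equivalently, $|u-x|\le R$ whenever $u\in\partial F(x)$. This set is stable under conjugation, convex combinations and finite-valued suprema. For functions $U_{t+1}\in\mathcal K_R$ attached to the children of a node, put

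$$
TU_{t+1}(x):=\min_{s\in\mathcal S}\mathbb E_t\,U_{t+1}(x+s),
$$

and define $T^*$ with $\mathcal S^*$.

Fenchel duality gives $(TU_{t+1})^*=T^*U_{t+1}^*$. If $u\in\partial TU_{t+1}(x)$, the optimal next values $x',u'$ satisfy $u'\in\partial U_{t+1}(x')$. Moreover, $x-u=\mathbb E_t(x'-u')$, and $x'-x$ is the projection of $x'-u'$ on $\mathcal S$. Hence

$$
TU_{t+1}\in\mathcal K_R,\qquad |x'-x|\le R/\sqrt\pi. \tag{2.1}
$$

Fix a horizon $m\le n$ and a terminal cost $F\in\mathcal K_R$, which may depend on the node. Its value functions are $V_m=F$ and $V_t=TV_{t+1}$. The dual problem, with terminal cost $F^*$, has value functions $V_t^*$.

A *supersolution* for $F$ is a family $U_t\in\mathcal K_R$ with $U_m=F$ and $U_t\ge TU_{t+1}$. Then $U\ge V$. A process is *$U$-greedy* if it attains the minimum in $TU_{t+1}$ at each step. Along such a process, $U_t(x_t)$ is a supermartingale.

Let $x^i$ be finitely many primal processes, and let $c^i$ be supermartingales with $c^i_m\ge F(x^i_m)$. To *improve $U$ by these processes* is to replace $U_t$ by the largest element $U_t^+$ of $\mathcal K_R$ such that $U_t^+\le U_t$ and $U_t^+(x^i_t)\le c^i_t$ for all processes already started. Both $V_t$ and $TU^+_{t+1}$ satisfy these constraints, so $U^+$ exists and is a supersolution.

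The same construction gives a supersolution below any convex family with $U_m\ge F$ and $U_t\ge TU_{t+1}$. Applied to $x^2/2+R|x|+\text{const}$, it provides an initial supersolution.

### 2.2. Measuring the Depth of Nesting

Let $P\ge16$ bound $n$, $1/\pi$, $R$ and $|F(0)|$. A quantity is *polylog* if it is at most $C(\log P)^C$, and *moderate* if its absolute value is at most $P^C$, for an absolute constant $C$. A statement about moderate arguments or processes is meant for each fixed exponent, on which the procedure may depend. In subroutines, $R$ may be replaced by a moderate number. By (2.1), greedy processes with moderate initial values are moderate. The parameters $\eta\in(0,1/4)$ and $\omega\in(0,1)$ always have $1/\eta$ and $\log(1/\omega)$ polylog.

Our procedures maintain a table at each node. A *pass* recomputes this table from two sources:

- the model data and previous tables at the node, at its ancestors, and at their children;
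- the same information at a list of descendants, whose empirical means reproduce, within $\delta$, the conditional expectations of prescribed variables.

A procedure is *fast* if it uses polylog many passes, and if the number of these variables per node, their bounds, and $1/\delta$ are all at most $\exp(\text{polylog})$. Polylog many successive fast procedures form a fast procedure. So do $\exp(\text{polylog})$ simultaneous ones.

We call subroutines simultaneously for all initial values on a grid of moderate range. The mesh and $\delta$ are chosen last, of size $\exp(-\text{polylog})$. All cost functions have moderate Lipschitz constants on moderate intervals. We therefore absorb rounding errors in the tolerance $\omega$ without displaying them.

Approximate expectations occur in only two places. One is Step 3 of Lemma A.2. The other is the improvement of a supersolution, where we take for $c^i_t$ the estimate of $\mathbb E_tF(x^i_m)$ plus $(2(m-t)+1)\delta$. This is an exact supermartingale. Thus feasibility and the supersolution property always hold exactly.

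### 2.3. Changing the Initial Capital

DEFINITION 2.1. A *gauge* of index $p\ge2$ is a terminal cost $\gamma\in\mathcal K_R$ such that $\gamma\ge\gamma(0)=0$ and

$$
\gamma(\lambda h)\le\lambda^p\gamma(h),\qquad \gamma^*(\lambda h)\le\lambda^p\gamma^*(h),\qquad\lambda\ge1.
$$

By linearity of the dynamics, the value functions $G_t$ of $\gamma$ and $G_t^*$ of $\gamma^*$ have the same properties. Put $\iota:=1/(400p^2)$. We say that the gauge is *solved with tolerance $\omega$* if we have supersolutions $A$ for $\gamma$ and $A^\circ$ for the dual problem with cost $\gamma^*$ such that, everywhere,

$$
A\le(1+\iota)G+\omega,\qquad A^\circ\le(1+\iota)G^*+\omega. \tag{2.2}
$$

The next estimate is proved in the Appendix. The processes $h$ and $w$ in it are unknown to the procedure.

PROPOSITION 2.2. *Let $\varphi\in\mathcal K_R$ be a terminal cost with $\varphi(0)=0$ and $\varphi\le\gamma+\omega$, where $\gamma$ is a gauge of polylog index $p$, solved with tolerance $\omega$. A fast procedure computes a supersolution $U$ for $\varphi$ such that, at every node, for all moderate primal $h$ and dual $w$,*

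$$
\begin{aligned}
U_0((1-\eta)h_0)\le{}&\mathbb E[\varphi(h_m)+\varphi^*(w_m)]\\
&+2\eta\,\mathbb E\big[\gamma(h_m)+\gamma^*(w_m)+\varphi^*(w_m)+|h_mw_m|\big]+O(p^2\omega).
\end{aligned}\tag{2.3}
$$

This estimate also produces the solved gauges that it needs.

LEMMA 2.3. *For every terminal cost $\varphi\in\mathcal K_R$ with $\varphi(0)=0$, there is a gauge $\gamma\in\mathcal K_{2R}$ of polylog index such that $\varphi\le\gamma+\omega$ and, for moderate $h$,*

$$
\gamma((1-\eta)h)\le2(\varphi(h)-\min\varphi)+\omega. \tag{2.4}
$$

*A fast procedure solves this gauge with tolerance $\omega$.*

*Proof.* We define $\gamma$ for $h>0$; the other half-line is treated by reflection. Take $\kappa=P^C/\omega$ and $q=\lceil C\eta^{-1}\log\kappa\rceil$, with $C$ large. Let $g_0(h)$ be the right derivative of $\varphi$, clipped to $[h/\kappa,\kappa h]$. Then $g_0$ is nondecreasing, $|g_0(h)-h|\le R$, and

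$$
\varphi(h)-\frac{R^2}{\kappa-1}\le\int_0^hg_0\le\varphi(h)-\min\varphi+\frac{h^2}{2\kappa}.
$$

Put

$$
g(h):=\sup_{y>0}g_0(y)\min\{(h/y)^q,(h/y)^{1/q}\},\qquad\gamma(h):=\int_0^hg.
$$

As a function of $\log h$, $\log g$ has slopes in $[1/q,q]$. This gives the growth conditions with $p=q+1$. The terms with $y>h/(1-\eta)$ or $y<h/\kappa^4$ are at most $h/\kappa$, and $\kappa^{4/q}\le2$. Consequently,

$$
g_0(h)\le g(h)\le2g_0\big(h/(1-\eta)\big),\qquad |g(h)-h|\le2R.
$$

This proves the first assertion.

To solve the gauge, define $\gamma_s$ by $\gamma_s'(h)=h^{1-s}g(h)^s$ for $0\le s\le1$. These are gauges of index $p$ in $\mathcal K_{2R}$. For $s=0$, both value functions equal $h^2/2$. Since $1/\kappa\le g(h)/h\le4\kappa$, we can go from $0$ to $1$ in polylog many steps, each changing $\gamma_s$ and $\gamma_s^*$ by a factor at most $\mu:=(1+\iota/2)^{1/2}$.

We maintain (2.2) with $\iota/4$ in place of $\iota$. After a step, supersolutions below $\mu A$ and $\mu A^\circ$ satisfy (2.2) with twice the previous tolerance $\omega'$. Apply Proposition 2.2 with $\varphi=\gamma_s$, $w=0$, $h$ optimal, and parameter $\eta'=\iota/(20p)$. It gives

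$$
U\le(1+2\eta')(1-\eta')^{-p}G+O(p^2\omega')\le(1+\iota/4)G+O(p^2\omega')
$$

on a moderate interval. Outside an interval of length $O(R/\iota)$ this bound is automatic, because $U-G$ is $4R$-Lipschitz and $G(h)\ge h^2/2-2R|h|$. The dual problem is treated in the same way.

Each step multiplies the tolerance by $O(p^2)$. It therefore suffices to start from a tolerance $\omega\exp(-\text{polylog})$. This choice does not affect $p$. □

Let $U,W$ be primal and dual supersolutions for $F,F^*$. At the initial node, write

$$
e:=U_0-V_0,\qquad f:=W_0-V_0^*,\qquad r(x,u):=V_0(x)+V_0^*(u)-xu.
$$

All three functions are nonnegative.

PROPOSITION 2.4. *A fast procedure computes supersolutions $U^+\le U$ and $W^+\le W$ whose errors satisfy, for all moderate $x,y,u,v$,*

$$
e^+(y)\le e(x)+\eta\,[e(x)+f(u)+r(x,u)+r(y,u)]+\omega, \tag{2.5}
$$

$$
f^+(v)\le f(u)+\eta\,[e(x)+f(u)+r(x,u)+r(x,v)]+\omega. \tag{2.6}
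$$

*Proof.* By symmetry, it suffices to prove (2.5). One round of the procedure is as follows. For each grid pair $(x',u)$, let $\bar x$ be $U$-greedy from $x'$ and let $\bar u$ be $W$-greedy from $u$. Set

$$
\varphi(h):=F(\bar x_m+h)-F(\bar x_m)-\bar u_mh.
$$

Apply Lemma 2.3 and Proposition 2.2 to $\varphi$. Improve $U$ by the sums of $\bar x$ and the resulting greedy processes, started from all grid points.

Fix $x,y,u$. Write $r(\cdot)=r(\cdot,u)$ and $\bar r=r(x)+r(y)$. Suppose that $x,x',y',y$ lie in this order and that

$$
|y'-x'|\le\min(|x'-x|,|y-y'|). \tag{2.7}
$$

Let $y''=x'+(y'-x')/(1-\eta)^2$. Let $y^*$ be the optimal primal process from $y''$, and $u^*$ the optimal dual process from a point of $\partial V_0(x')$. We use (2.3) with

$$
h=(1-\eta)(y^*-\bar x),\qquad w=u^*-\bar u.
$$

With $e':=\mathbb EF(\bar x_m)-V_0(x')\le e(x')$, the martingale property of products gives

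$$
\mathbb E\varphi(h_m)\le(1-\eta)\,[r(y'')-r(x')-e'],\qquad \mathbb E\varphi^*(w_m)=e'.
$$

By (2.4), $\mathbb E\gamma(h_m)\le2(r(y'')+f(u))+\omega$. Also $\gamma^*\le\varphi^*+\omega$.

The function $r$ is convex and lies in $[0,\bar r]$ between $x$ and $y$. Thus (2.7) implies $|h_0w_0|=O(\bar r)$ and $r(y'')-r(y')\le O(\eta)\bar r$. Finally, Young's inequality gives

$$
\mathbb E|h_mw_m|\le|h_0w_0|+2\mathbb E[\gamma(h_m)+\gamma^*(w_m)]. \tag{2.8}
$$

To convert the $\varphi$-cost of a process started at $y'-x'$ into an error for $F$ at $y'$, we add $e'+r(x')-r(y')$. After the round, the error at $y'$ is therefore at most

$$
e(x')+O(\eta)\,[e(x')+f(u)+\bar r]+O(p^2\omega).
$$

Now start at negligible distance from $x$. Double the distance to $x$ until the midpoint is reached, then halve the distance to $y$ until it is negligible. There are $O(\log(P/\omega))$ steps, and each satisfies (2.7). Run that many rounds, with suitably smaller $\eta$ and $\omega$. □

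### 2.4. Splitting the Horizon

The *gap* of a primal process $\bar x$ and a dual process $\bar u$ is

$$
\Gamma:=\mathbb E[F(\bar x_m)+F^*(\bar u_m)-\bar x_m\bar u_m].
$$

PROPOSITION 2.5. *Given a moderate pair with gap $\Gamma$, a fast procedure computes a primal process $\hat x$ from $\bar x_0$ such that*

$$
\mathbb EF(\hat x_m)-V_0(\bar x_0)\le\Gamma/8+\omega.
$$

*Proof.* We define a recursive procedure with error at most $\kappa_m\Gamma$, omitting additive tolerances until the end. For $m=1$, minimize exactly, so that $\kappa_1=0$. For $m>1$, split the horizon at its middle.

*Work at the middle date.* At each middle node, start from supersolutions for the second half that have been improved by $\bar x$ and $\bar u$. Apply Proposition 2.4 successively $K=\lceil1/\eta\rceil$ times. Call the resulting functions at that node $U^k,W^k$ and their errors $e^k,f^k$.

In what follows, processes are evaluated at the middle date, and $r(y):=r(y,\bar u)$. If $\Gamma'$ is the conditional gap, then $\mathbb E\Gamma'=\Gamma$ and

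$$
e^0(\bar x)+f^0(\bar u)+r(\bar x)\le\Gamma'.
$$

By (2.5),

$$
e^1(y)\le e^0(\bar x)+\eta(\Gamma'+r(y)), \tag{2.9}
$$

and, for $k\ge1$,

$$
e^{k+1}(y)\le e^k(x)+O(\eta)(\Gamma'+r(x)+r(y)).
$$

Put $\hat V:=K^{-1}\sum_{k=1}^KU^k\in\mathcal K_R$ and $\hat e:=\hat V-V$. Averaging the last inequality gives

$$
|\hat e(y)-\hat e(x)|\le O(\eta)(\Gamma'+r(x)+r(y)). \tag{2.10}
$$

*Recursive calls.* The following calls are simultaneous.

On the first half, use the terminal cost $\hat V$ and the pair $(\bar x,\bar u)$. By (2.10), its gap is

$$
\Gamma_1=\mathbb E\max_x\,[\hat e(\bar x)+r(\bar x)-\hat e(x)-r(x)]\le\mathbb Er(\bar x)+O(\eta)\Gamma. \tag{2.11}
$$

Here the maximum is attained within $R$ of $\bar u$, so (2.10) applies.

On the second half, for every grid point $y$, use the $U^K$-greedy process from $y$ and the $W^K$-greedy process from a minimizer of $W^K(v)-yv$. Apply (2.6) in the second round, with primal point $y$ and $v\in\partial V(y)$. Together with (2.9), this bounds the gap of that pair by

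$$
\Gamma_2(y)\le\Gamma'-r(\bar x)+O(\eta)(\Gamma'+r(y)). \tag{2.12}
$$

The output follows the first-half solution $\hat x$. It continues with the second-half solution for the nearest grid point, shifted by the rounding difference. Its increments obey (2.1), so one moderate range suffices throughout the recursion.

*Error.* Let $x^*$ be optimal from $\bar x_0$, and put $E:=\mathbb EV(\hat x)-\mathbb EV(x^*)$. Since products with $\bar u$ are martingales,

$$
\mathbb Er(x^*)\le\mathbb Er(\bar x)\le\Gamma,\qquad\mathbb Er(\hat x)=\mathbb Er(x^*)+E.
$$

If both halves have error factor at most $\kappa\le1$, then (2.10) gives

$$
E\le\kappa\Gamma_1+O(\eta)(\Gamma+E).
$$

In particular, $E=O(\Gamma)$. The total error is at most $E+\kappa\,\mathbb E\Gamma_2(\hat x)$. The terms $\mathbb Er(\bar x)$ in (2.11) and (2.12) cancel, so this is at most $(\kappa+O(\eta))\Gamma$.

Hence $\kappa_m=O(\eta\log m)$, which is at most $1/8$ when $\eta$ is a small multiple of $1/\log P$. Additive tolerances grow by a bounded factor per level, hence by a moderate factor overall. There are $O(\log m)$ levels, and the calls within a level are simultaneous. The procedure is therefore fast. □

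THEOREM 2.6. *A randomized algorithm inspects at most $\exp(C(\log P)^C)$ nodes of the tree and, with probability at least $1-1/P$, computes $V_0$ within $1/P$, uniformly on $[-P,P]$.*

*Proof.* Suppose that $e,f\le E$ on $[-b,b]$. Every $x$ with $|x|\le b-R$ has a subgradient of $V_0$ in $[-b,b]$. The greedy pair from $x$ and a minimizer of $W_0(u)-xu$ thus has gap at most $2E$. Apply Proposition 2.5 to all grid points and to both problems, and improve the supersolutions. The errors become at most $E/4+O(\omega)$ on $[-b+R,b-R]$. The initial errors are moderate, so $O(\log P)$ repetitions suffice. The resulting procedure is fast.

For each pass and node, draw the list of descendants by independent conditional sampling. The tree has at most $(n+1)\pi^{-n}$ nodes. Conditionally on earlier passes, Hoeffding's inequality and a union bound show that lists of length $\exp(\text{polylog})$ are accurate at all nodes at once, with the required probability.

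Evaluate the final table at the root recursively. Generate lists and tables only when they are needed, and store them. Each pass multiplies the number of inspected nodes by at most $\exp(\text{polylog})$, and there are polylog many passes. □

## 3. COMPUTATIONAL ASPECTS OF CVaR HEDGING

### 3.1. Simulation Framework and Main Result

ASSUMPTION 3.1. *The information is generated by a Markov chain $(Y_\ell)_{0\le\ell\le M}$ with values in an arbitrary measurable space and with $Y_0$ given. Moreover:*

*(i) The price $X_\ell\in\mathbb R^d$ is a known function of $Y_\ell$, and $L$ is a known function of $Y_M$.*

*(ii) Given an observed or simulated value of $Y_\ell$, one simulator call returns an independent sample of $Y_{\ell+1}$ from its conditional law.*

*(iii) For the constant $B\ge1$ of (1.1), $\mathbb EL^2\le B^2$ and $\mathbb E(\Delta X^i_\ell)^2\le B^2$ for all $i,\ell$.*

Path-dependent models are included by taking the whole history as the state.

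THEOREM 3.2. *Let Assumption 3.1 hold, and let $\alpha,\varepsilon\in(0,1)$. There is an algorithm that first computes an estimate $\hat C$ and then, as the market is observed, selects predictable positions $\hat\theta_\ell\in[-B,B]^d$. It makes at most $\exp(C(\log\Lambda)^C)$ simulator calls in total, with $\Lambda$ as in (1.2) and $C$ absolute. With probability at least $1-\varepsilon$ over the preliminary computation,*

$$
|\hat C-C^*_\alpha|\le\varepsilon,\qquad
\mathrm{CVaR}_\alpha\Big(L-\sum_{\ell=1}^M\hat\theta_\ell\cdot\Delta X_\ell\Big)\le C^*_\alpha+\varepsilon.
$$

*The last CVaR is taken over the market and the simulations made while trading.*

*Proof.* All auxiliary parameters below are bounded by fixed powers of $\Lambda$, as are their inverses.

*Step 1: Dynamic programming.* We use the representation of Rockafellar and Uryasev (2000),

$$
\mathrm{CVaR}_\alpha(Z)=\min_\xi\Big\{\xi+\frac{\mathbb E(Z-\xi)_+}{1-\alpha}\Big\},
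$$

as the definition for general laws. Clipping $L$ and every $\Delta X^i_\ell$ to $[-b,b]$ changes the CVaR of each admissible strategy by at most $(1+MdB)B^2/(b(1-\alpha))$. Choose $b$ to make this at most $\varepsilon/8$, and work with the clipped variables.

Put $b':=b(1+MdB)$ and

$$
v_M(y,x):=(L(y)-x)_+,\qquad
v_\ell(y,x):=\min_{\theta\in[-B,B]^d}\mathbb E\big[v_{\ell+1}(Y_{\ell+1},x+\theta\cdot\Delta X_{\ell+1})\,\big|\,Y_\ell=y\big].
$$

These functions are convex and $1$-Lipschitz in $x$. The minimal CVaR is the minimum of $\xi+v_0(Y_0,\xi)/(1-\alpha)$ over $|\xi|\le b'$. At date $\ell$, only the range $|x|\le b'+\ell dBb\le2b'$ matters.

*Step 2: A sampled tree.* Starting from any state, give each node $N$ independent simulated children with equal weights. Let $\hat v$ be the value functions on this tree, and $\hat{\mathbb E}$ its expectation.

Apply Hoeffding's inequality on a net in $(x,\theta)$. Replacing the one-step expectation of the true $v_{\ell+1}$ by its empirical mean causes an expected uniform error $O(b'\sqrt{d\log N/N})$. The uniform error of $\hat v$ at a node is at most this one-step error plus the average error at its children. Its expectation at the root is therefore $O(Mb'\sqrt{d\log N/N})$.

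*Step 3: Reduction to Section 2.* At each nonterminal node, add $2d+1$ absorbing children, each of probability $\pi_0:=1/(2M(2d+1))$. Rescale the other probabilities. Give $2d$ of the new children price increments $\pm K$ in a single coordinate. Choose the increment at the last one so that the conditional mean becomes zero. Let $\mathcal S$ be the space of all $\theta\cdot\Delta X$, $\theta\in\mathbb R^d$. After absorption, nothing moves.

Let $s_\ell\in[1/2,1]$ be the probability of no absorption by date $\ell$. Define a terminal cost $F_0$ as follows:

- it equals $(L-x)_+/s_M$ on the original leaves;
- it equals $2b\,(x/K-B)_+/(\pi_0s_{\ell-1})$ after a move $\pm K$ at date $\ell$;
- it equals zero after the remaining absorbing move.

A primal process with positions $\theta$ then satisfies

$$
\mathbb EF_0(x_M)=\hat{\mathbb E}\Big[(L-x_M)_++2b\sum_{\ell,i,\pm}\big(\pm\theta^i_\ell+x_{\ell-1}/K-B\big)_+\Big].
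$$

Let $\chi:=\sum_{\ell,i}(|\theta^i_\ell|-B)_+$. On the original nodes, $|x_\ell|\le2b'+b\chi$. The penalty therefore differs from $2b\chi$ by at most $4bMd(2b'+b\chi)/K$. Clipping the positions to $[-B,B]$ changes the first term by at most $b\chi$. For $K\ge4bMd$, the minimum of $\mathbb EF_0(x_M)$ is thus within $8bb'Md/K$ of $\hat v$.

The optimal admissible strategy on the sampled tree has polynomially bounded wealth, including at the absorbing nodes. For a sufficiently large polynomial $\mu$, the value function of

$$
F(x):=x^2/2+\mu F_0(x),
$$

divided by $\mu$, therefore approximates $\hat v$ to any prescribed inverse polynomial accuracy. This cost belongs to $\mathcal K_R$ for a polynomial $R$.

Theorem 2.6 now applies with $P$ a power of $\Lambda$. We generate the children of a node when it is first inspected, at a cost of $N$ calls, and clip the output to the known range of $v_\ell$. From any state, we thus estimate $v_\ell(y,\cdot)$ with inverse polynomial expected uniform error, using $\exp(\text{polylog}\,\Lambda)$ calls.

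*Step 4: The strategy.* Minimize the estimate of $\xi+v_0(Y_0,\xi)/(1-\alpha)$ to obtain $\hat\xi$ and $\hat C$. By Markov's inequality, we can arrange that this estimate is uniformly within $\varepsilon/8$ with probability at least $1-\varepsilon$.

Start from $x=\hat\xi$ and update $x$ with the clipped gains. At each date, draw $N$ fresh successors of the observed state, estimate $v_{\ell+1}$ at each, and minimize the empirical mean over $[-B,B]^d$. The expected loss in the Bellman equation is at most twice the expected uniform error of this mean. We make it at most $(1-\alpha)\varepsilon/(4M)$. Summing over dates, using $\hat\xi$ in the representation of CVaR, and undoing the clipping gives the result. □

### 3.2. Example: Consumption Hedging

In the dynamic example of Bardou et al. (2016), the gas price is lognormal, the temperature is Gaussian, and the loss is the product of a price spread and a consumption that is affine in the temperature. Assumption 3.1 holds. Under a position limit, Theorem 3.2 therefore approximates the optimal strategy itself, including its dependence on accumulated gains.

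The same bound applies with any number of temperature stations, with stochastic volatility or price spikes, and with a loss depending on the whole path. Only $M$, $d$, $B$, $\alpha$ and $\varepsilon$ enter it.

## APPENDIX

We prove Proposition 2.2. The idea is to cut the unknown process $h$ into pieces. Each piece can be imitated in units supplied by a computable pair of processes, and an entropy bound limits the number of pieces.

### A.1. Preliminaries

Let $\psi(x):=\min(x^2,|x|)$. If $N$ is a martingale, $\rho$ is a stopping time and $a:=\mathbb E\sum_{t<\rho}\psi(N_{t+1}-N_t)$, then

$$
\mathbb E|N_\rho-N_0|=O(a+\sqrt a),\qquad
a\le4b\,\mathbb E|N_\rho|\quad\text{if }b\ge1\text{ and }|N_t|\le b\text{ for }t<\rho. \tag{A.1}
$$

For the first bound, split the increments at size $1$ and center both parts. For the second, apply the convex function that equals $x^2$ on $[-2b,2b]$ and is continued by its tangents. From a point of $[-b,b]$, its excess over its tangent is at least $\psi$ of the increment.

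Fix $h,w$. Put $\zeta:=\eta/20$, $\zeta':=10^{-5}\zeta$, $\omega_1:=4\omega/(\iota\zeta')$, and

$$
S_t:=\mathbb E_t[\gamma(h_m)+\gamma^*(w_m)+\varphi^*(w_m)+|h_mw_m|]+\omega_1,
\qquad H_t:=(G_t(h_t),\,G_t^*(w_t),\,h_tw_t).
$$

Note that $\varphi^*\ge0$. The first two coordinates of $H$ are nonnegative submartingales. The third coordinate and $S$ are martingales, and $|H_t|_1\le S_t$.

Call a node *active* if $t<m$ and either $G_t(h_t)>\zeta'S_t$ or $|h_tw_t|>\zeta S_t$. From an active node, relabeled as time $0$, set

$$
S:=S_0,\qquad D_t:=\big(|S_t-S|+|H_t-H_0|_1\big)/S.
$$

### A.2. Construction of Frames

A *frame* consists of a primal process $J$, a dual process $J^*$ with $J_0J_0^*\ne0$, and a stopping time $\sigma\ge1$. Write $Q_t:=J_tJ_t^*/(J_0J_0^*)$. From every node and every grid pair, we compute two frames. Both end at $m$ at the latest.

The *greedy frame* is greedy for $A$ and $A^\circ$. It ends when $Q$ leaves $[1/C_p,C_p]$, where $C_p:=8p(p+1)$.

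For the *corner frame*, put $b:=|J_0J_0^*|$. At each node, choose next values in a sufficiently large moderate box that minimize

$$
c_t:=\mathbb E_t\Big[\psi\Big(\frac{Q_{t+1}}{Q_t}-1\Big)+\frac{(A_{t+1}(J_{t+1})+A^\circ_{t+1}(J^*_{t+1})-b)_+}{b}\Big].
$$

If this would make $\sum_{s\le t}c_s>1$, take a greedy step instead and end the frame. Also end it when $Q$ leaves $[1/2,2]$ or when $A(J)+A^\circ(J^*)>2b$.

LEMMA A.1. *At every active node, one of these frames has the following properties, for a polylog $C_0$ and an absolute $c>0$.*

*(a) We have $|J_0J_0^*|\ge S/C_0$, $|h_0J_0^*|\le C_0S$ and $|J_0|\le C_0|h_0|$. Before $\sigma$, $Q_t\in[1/C_0,C_0]$. At every stopping time up to $\sigma$, $\mathbb E[A(J)+A^\circ(J^*)]\le C_0S$.*

*(b) With $\rho:=\sigma\wedge\inf\{t:D_t\ge\zeta'/2\}$, either $\mathbb ED_\rho\ge c\zeta'/p$ or $\mathbb P(\rho=m)\ge1/2$.*

*Proof.* For (b), assume that $\mathbb ED_\rho<c\zeta'/p$. Then $\mathbb P(D_\rho\ge\zeta'/2)\le c$, and it remains to bound the probability that the frame ends early.

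*Case 1: $a:=G_0(h_0)>\zeta'S$.* Take the greedy frame from $J_0=h_0$ and $J_0^*\in\partial G_0(h_0)$. The growth condition gives $b:=J_0J_0^*\in[a,pa]$. Property (a) follows from (2.2).

At time $\rho$, consider the nonnegative variables

$$
r_1:=G(J)+G^*(J^*)-JJ^*,\qquad r_2:=G(h)+G^*(J^*)-hJ^*.
$$

By (2.2) and the choice of $\omega_1$,

$$
\mathbb Er_1\le2\iota b,\qquad\mathbb Er_2\le S\,\mathbb ED_\rho+2\iota b.
$$

Young's inequality for $h$ and $(1+1/p)J^*$ gives $r_2\ge G(h)/(p+1)-2G^*(J^*)$. On the event $\{Q_\rho<1/C_p,\ D_\rho<\zeta'/2\}$, we have $G(h)\ge a/2$ and $G^*(J^*)\le r_1+b/C_p$. Hence $r_2+2r_1\ge a/(4(p+1))$ there, and this event has probability at most $8c+0.12$.

Since $JJ^*\le G(J)+G^*(J^*)$, we also have $\mathbb P(Q_\rho>C_p)\le2/C_p\le1/24$. This proves (b) for small $c$.

*Case 2: $|h_0w_0|>\zeta S$ and $G_0^*(w_0)>\zeta'S$.* Take the greedy frame from $J_0^*=w_0$ and $J_0\in\partial G_0^*(w_0)$. The proof of (b) is the dual of Case 1. For (a), note in addition that $|h_0J_0^*|\le S$ and $|J_0/h_0|\le p/\zeta$.

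*Case 3: $a:=|h_0w_0|>\zeta S$ and $G_0(h_0),G_0^*(w_0)\le\zeta'S$.* Young's inequality forces $h_0w_0<0$. Take the corner frame from $(h_0,w_0)/100$, so that $b=10^{-4}a\ge10\zeta'S$.

The minimizing steps have total expected excess over $b$ at most $b$. A final greedy step has conditional expectation at most $2b$. Thus, at every stopping time up to $\sigma$,

$$
\mathbb E[A(J)+A^\circ(J^*)]\le4b,
$$

and (a) follows.

Let $\rho'$ be the minimum of $\rho$ and the first time at which $J/h$ or $J^*/w$ leaves $(0,1]$. Before $\rho'$, the transition that keeps these two ratios constant is a candidate. Consequently,

$$
c_t\le\mathbb E_t\Big[\psi\Big(\frac{h_{t+1}w_{t+1}}{h_tw_t}-1\Big)+\frac{(2G_{t+1}(h_{t+1})+2G^*_{t+1}(w_{t+1})+2\omega-b)_+}{b}\Big].
$$

The second integrand vanishes unless $D_{t+1}\ge\zeta'/2$, and it is at most $2SD_{t+1}/b$. With (A.1), we get

$$
\mathbb E\sum_{t<\rho'}c_t=O(\mathbb ED_\rho/\zeta')=O(c).
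$$

By Markov's inequality and the first part of (A.1), the probability that one of the three early stopping rules ends the frame by time $\rho'$ is $O(\sqrt c)$.

It remains to treat the event $\rho'<\rho$. There, $JJ^*\le-b/2$ and $hw\le-a/2$, so the two ratios have the same sign. If both were negative, then $Jw$ and $hJ^*$ would be positive, and each would be at most $3b$ by Young's inequality. This is impossible, since

$$
(Jw)(hJ^*)=(JJ^*)(hw)\ge ab/4>9b^2.
$$

One ratio therefore exceeds $1$. Hence one of the martingales $Jw/(h_0w_0)$ and $hJ^*/(h_0w_0)$ exceeds $1/2$ at $\rho'$. Each starts from $1/100$. By Young's inequality, its negative part at $\rho'$ has expectation at most $5b/a$. So $\mathbb P(\rho'<\rho)\le0.05$, which proves (b). □

### A.3. Imitating One Piece

If $U$ is a supersolution for $\varphi$ and $U\le A+\omega$, then

$$
U_t(0)\le2\omega,\qquad -S_t\le U_t(x)\le2S_t\quad\text{for }x\text{ between }0\text{ and }h_t. \tag{A.2}
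$$

The lower bound follows from $U_t(x)\ge w_tx-\mathbb E_t\varphi^*(w_m)$.

LEMMA A.2. *Let $U\le A+\omega$ be a supersolution for $\varphi$, and let $\beta\in(0,1/4)$ have polylog inverse. A fast procedure, independent of $h$ and $w$, computes a supersolution $U^+\le U$ such that, at every active node, for $\rho$ as in Lemma A.1 and all $\lambda\in[1/2,1]$,*

$$
U_0^+((1-\beta)\lambda h_0)\le\mathbb EU_\rho(\lambda h_\rho)+4\beta S.
$$

*Proof.* Write $g=\lambda h$. We run the construction below for every initial node, every frame, and all grid guesses of $g_0$ and $S$. We then improve $U$ by all the resulting processes. It suffices to analyze the correct guesses. The constants $C_1,C_2,1/\vartheta,C_3$ are chosen in this order, and all are polylog.

*Step 1: Plans.* An *action* at a node before $\sigma$ is either null or consists of:

- a number $s$ with $|s|\le C_0C_1$;
- moderate next values $x'$ with $x'-sJ_t\in\mathcal S$;
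- a set $I$ of children at which the frame has not ended, $|x'/J_{t+1}|\le C_0C_1$, and $U_{t+1}(x')\le4S$.

It describes a unit mass of portfolio that continues on $I$ and switches to the $U$-greedy strategy outside $I$. Define

$$
o:=(1,s),\qquad\Xi:=(1,x'/J_{t+1})\mathbf 1_I-o,\qquad
\mathrm{cost}:=\mathbb E_t[U_{t+1}(x')\mathbf 1_{I^c}],
$$

$$
\mathrm{size}:=|\mathbb E_t\Xi|+\mathbb E_t|\Xi|^2+\mathbb E_t[U_{t+1}(x')_-\mathbf 1_{I^c}]/S.
$$

All these quantities vanish for the null action.

A *plan* assigns a probability distribution on actions to each node before $\sigma$, and these quantities are averaged accordingly. Successive actions need not fit together. Their accumulated imbalance in mass and wealth is

$$
z_t:=(1,g_0/J_0)+\sum_{j<t}\Xi_{j+1}-o_t\quad(t<\sigma),\qquad z_t:=0\quad(t\ge\sigma).
$$

Let $\mathcal P$ be the convex set of plans such that $\mathbb E_t\sum_{j\ge t}\mathrm{size}_j\le C_2$ at every node. Expanding the square gives $\mathbb E(\sum\mathrm{size}_j)^2\le2C_2^2$. With Doob's inequality for the centered increments, this shows that $\mathbb E\max_t|z_t|^2$ is polylog on $\mathcal P$. Every plan in $\mathcal P$ has total expected cost at least $-C_2S$.

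*Step 2: A comparison plan.* Put $N_t:=g_tJ_t^*/(J_0J_0^*)$, so that $g/J=N/Q$. By Lemma A.1(a) and the argument of (2.8), the martingales $N$ and $Q$ have polylog $L^1$ norms at $\rho$. Stop $g$ at $\rho$, or earlier if $|N|>C_1$. The probability of an earlier stop is at most $\text{polylog}/C_1$.

Following $g$ until this time, and using null actions afterward, defines a plan with $z=0$. Let $\Delta$ denote the increment of $(N,Q)$. A Taylor expansion of $N/Q$ on $I$, and the trivial bound outside $I$, show that $\Xi$ differs from a linear function of $\Delta$ by at most $\text{polylog}\cdot(\psi(|\Delta|)+\mathbf 1_{I^c})$. The same bound holds for $|\Xi|^2$. Since $\mathbb E_t\Delta=0$, (A.1) and (A.2) show that the total expected size is polylog.

Each single action along $g$ also has polylog size. Once the accumulated size exceeds $C_2/2$, take one more step with $I=\varnothing$. For large $C_2$, the total size is then at most $C_2$ on every path, and this modification occurs with probability at most $\text{polylog}/C_2$.

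Before $\rho$ we have $S_t\le2S$. By (A.2), the two modifications change the expected cost by $O(S)$ times their probability. We choose $C_1,C_2$ so that this comparison plan costs at most $\mathbb EU_\rho(g_\rho)+\beta S/4$.

*Step 3: Conditional gradient iterations.* Let $k:=2+\lceil\log2n\rceil$, and let $\|z\|_k$ be the $\ell^k$ norm over dates and coordinates. Consider the convex objective

$$
\Psi:=S^{-1}\,\mathbb E\sum_t\mathrm{cost}_t+C_3\,\mathbb E\|z\|_k^2.
$$

The norm $\|\cdot\|_k$ is within an absolute factor of the maximum norm. Its square exceeds its linearization by at most $(k-1)$ times the squared norm of the increment. By Step 1, $\Psi$ has polylog curvature on $\mathcal P$.

Up to a constant, the linearization of $\Psi$ at a plan has the form $\mathbb E\sum_tl_t(\text{action}_t)$. Each $l_t$ is known at its node after taking conditional expectations of the gradient of $\|z\|_k^2$.

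On each complete path, choose actions minimizing $\sum_tl_t$ subject to $\sum_t\mathrm{size}_t\le C_2$. At each node, take the conditional law of the action so chosen. This gives a plan in $\mathcal P$. Its linearized objective is at most that of the comparison plan, because the comparison plan satisfies the constraint on every path.

Start from the null plan. At iteration $j\ge0$, move a fraction $a_j=2/(j+2)$ toward the plan just constructed. If $\Psi^\circ$ is the objective of the comparison plan, convexity gives

$$
\Psi_{j+1}-\Psi^\circ\le(1-a_j)(\Psi_j-\Psi^\circ)+a_j^2\cdot\text{polylog}.
$$

After polylog many iterations, $\Psi\le\Psi^\circ+\beta/4$. The cost is then at most $\mathbb EU_\rho(g_\rho)+\beta S/2$, and

$$
\mathbb E\max_t|z_t|_\infty^2\le(C_2+3)/C_3. \tag{A.3}
$$

Each iteration takes a bounded number of passes. With sampled lists, we use the empirical law of the actions, which is still a plan. We ask for accuracy $\delta$ on the coefficients of $l_t$ and on the means of $o$, $\Xi$, cost and size. The preceding inequalities then change by at most $\delta\exp(\text{polylog})$, which is negligible.

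*Step 4: A self-financing process.* Give the plan initial mass $1$ and wealth $g_0$. Add a reserve that, after rebalancing at time $t$, holds

$$
\text{mass }\ \vartheta+z_t^{(1)},\qquad\text{wealth }\ (\vartheta/2+z_t^{(2)})J_t,
$$

and moves proportionally to $J$ between dates. By the definition of $z$, every rebalancing conserves total mass and total wealth. While $|z_t|_\infty\le\vartheta/4$, the wealth of the reserve per unit mass lies between $0$ and $J_t$.

At the first violation of this bound, do not rebalance. Switch all arriving portfolios, including the reserve, to $U$-greedy strategies. Otherwise, switch the reserve at $\sigma$. By (A.3), a violation has probability $O(C_2/(C_3\vartheta^2))$. For large $C_3$, none occurs at time $0$.

On a violation, the continuing mass is at most $1$ and costs at most $4S$. The discarded part of the plan has conditional cost at least $-C_2S$. By Lemma A.1(a), the reserve has expected cost $O(\vartheta C_0S)$.

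The total wealth divided by $1+\vartheta$ is a primal process from $(g_0+\vartheta J_0/2)/(1+\vartheta)$. By convexity of $\varphi$, its cost is at most the mass-weighted average of the costs of its parts. Choose $\vartheta$ to be a small multiple of $\beta/C_0$, and then $C_3$ large. Since $|J_0|\le2C_0|g_0|$, we obtain

$$
U_0^+(\nu g_0)\le\mathbb EU_\rho(g_\rho)+\beta S\qquad\text{for some }\nu\in[1-\beta,1+\beta].
$$

Interpolating between this point and $0$, and using (A.2), proves the lemma. □

### A.4. Proof of Proposition 2.2

Set $\tau_0=0$. If the node at $\tau_k$ is active, let $\tau_{k+1}$ be the time $\rho$ of Lemma A.1. Otherwise, let $\tau_{k+1}=\tau_k$. We first bound the number of pieces with the potential

$$
\Phi_t:=\frac{|H_t|^2}{S_t}+S_t\log\frac{S_t}{\omega_1}.
$$

As a function of $(H,S)$, its excess over its tangent, evaluated at $(H',S')$, is

$$
S'\Big|\frac{H'}{S'}-\frac HS\Big|^2+S'\log\frac{S'}S-S'+S.
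$$

This is at least a constant times $S\psi(D)$, where $D=(|S'-S|+|H'-H|_1)/S$. Indeed, if $|S'-S|\ge S/2$, then $D=O(|S'-S|/S)$ and the entropy term suffices. Otherwise, use

$$
|H'-H|\le S'\,|H'/S'-H/S|+|S'-S|.
$$

The increment of the tangent has nonnegative conditional expectation, because $\Phi$ is nondecreasing in the two submartingale coordinates. By Lemma A.1(b), every piece begun at an active node therefore has one of two properties:

- it increases $\Phi$ in conditional expectation by at least $S_{\tau_k}/\text{polylog}$;
- it satisfies $\mathbb E_{\tau_k}[S_m\mathbf 1_{\{\tau_{k+1}=m\}}]\ge S_{\tau_k}/4$.

At most one such piece per path ends at $m$. Also, $\Phi\ge0$ and $\mathbb E\Phi_m\le\text{polylog}\cdot S_0$. Hence

$$
\sum_k\mathbb E\big[S_{\tau_k}\mathbf 1_{\{\tau_k\text{ active}\}}\big]\le\text{polylog}\cdot S_0.
$$

The summands are nonincreasing, since $S$ is a martingale. For a polylog $K$ that does not depend on $h$ or $w$, it follows that

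$$
\mathbb E\big[S_{\tau_K}\mathbf 1_{\{\tau_K\text{ active}\}}\big]\le\zeta S_0. \tag{A.4}
$$

Let $U^0\le A+\omega$ be a supersolution for $\varphi$. Apply Lemma A.2 successively $K$ times with $\beta=\zeta/K$, obtaining $U^1,\dots,U^K$. At an inactive node, the inequality of that lemma holds with $\rho=0$, by convexity and (A.2). Backward induction over the pieces gives

$$
U_0^K((1-\beta)^Kh_0)\le\mathbb EU^0_{\tau_K}(h_{\tau_K})+4\zeta S_0. \tag{A.5}
$$

Write $\tau=\tau_K$. On $\{\tau=m\}$, we have $U^0_\tau(h_\tau)\le\varphi(h_m)+\varphi^*(w_m)$. On $\{\tau<m\}$, Young's inequality and (2.2) give

$$
U^0_\tau(h_\tau)\le\mathbb E_\tau[\varphi(h_m)+\varphi^*(w_m)]+2G_\tau(h_\tau)+|h_\tau w_\tau|+2\omega.
$$

The sum $2G_\tau(h_\tau)+|h_\tau w_\tau|$ is at most $2\zeta S_\tau$ at an inactive node, and at most $2S_\tau$ at an active one. By (A.4), the right-hand side of (A.5) is at most

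$$
\mathbb E[\varphi(h_m)+\varphi^*(w_m)]+8\zeta S_0+2\omega.
$$

Finally, $(1-\beta)^K\ge1-\eta$. By convexity and (A.2), passing to the point $(1-\eta)h_0$ costs at most $\eta S_0+2\omega$. Since $8\zeta<\eta$ and $\eta\omega_1=O(p^2\omega)$, this proves (2.3). □

## REFERENCES

BARDOU, O., N. FRIKHA, and G. PAGÈS (2016): CVaR Hedging Using Quantization-Based Stochastic Approximation Algorithm, *Math. Finance* 26(1), 184–229.

BÄUERLE, N., and J. OTT (2011): Markov Decision Processes with Average-Value-at-Risk Criteria, *Math. Methods Oper. Res.* 74, 361–379.

BROWN, D. B., J. E. SMITH, and P. SUN (2010): Information Relaxations and Duality in Stochastic Dynamic Programs, *Oper. Res.* 58, 785–801.

BUBECK, S., M. B. COHEN, Y. T. LEE, and Y. LI (2018): An Homotopy Method for $\ell_p$ Regression Provably Beyond Self-Concordance and in Input-Sparsity Time, in *Proceedings of STOC 2018*.

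BUEHLER, H., L. GONON, J. TEICHMANN, and B. WOOD (2019): Deep Hedging, *Quant. Finance* 19, 1271–1291.

CETIN, S., Y. CHEN, and D. A. GOLDBERG (2025): Online Stochastic Packing and Combinatorial Allocation with General Correlations, arXiv:2508.13458.

CHÁVEZ, C., and Y. LI (2026): Sample Complexity for Markov Decision Processes and Stochastic Optimal Control with Static Risk Measures, arXiv:2604.04795.

CHEN, Y., and D. A. GOLDBERG (2018): Beating the Curse of Dimensionality in Options Pricing and Optimal Stopping, arXiv:1807.02227.

FRANK, M., and P. WOLFE (1956): An Algorithm for Quadratic Programming, *Naval Res. Logist. Quart.* 3, 95–110.

HALMAN, N., and G. NANNICINI (2018): Toward Breaking the Curse of Dimensionality: An FPTAS for Stochastic Dynamic Programs with Multidimensional Actions and Scalar States, arXiv:1811.11680.

KEARNS, M., Y. MANSOUR, and A. Y. NG (2002): A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes, *Mach. Learn.* 49, 193–208.

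KRAMKOV, D., and M. SÎRBU (2006): On the Two-Times Differentiability of the Value Functions in the Problem of Optimal Investment in Incomplete Markets, *Ann. Appl. Probab.* 16, 1352–1384.

LAN, G., and Z. ZHOU (2021): Dynamic Stochastic Approximation for Multi-Stage Stochastic Optimization, *Math. Program.* 187, 487–532.

LECLÈRE, V. (2026): SDDP Has Polynomial Iteration Complexity in the Horizon, arXiv:2610.12713.

LIONS, J.-L., Y. MADAY, and G. TURINICI (2001): Résolution d'EDP par un schéma en temps « pararéel », *C. R. Acad. Sci. Paris Sér. I* 332, 661–668.

ROCKAFELLAR, R. T., and S. URYASEV (2000): Optimization of Conditional Value-at-Risk, *J. Risk* 2(3), 21–41.

ZHANG, J., and P. JAILLET (2025): Efficient Online Mirror Descent Stochastic Approximation for Multi-Stage Stochastic Programming, arXiv:2506.15392.
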